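# Limits of Equilibrium Selection in Multi-Agent Resource Allocation with Inconsistent Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konda, Chandan and Marden studied utility design for agents that misjudge resource values by a relative error of at most $\delta$. For set covering with many agents they obtained the optimal price of anarchy $1-e^{-1/B}$, where $B=(1+\delta)/(1-\delta)$. With exact knowledge, a designer who can select the equilibrium escapes such bounds and reaches the optimum. We show that this fails for every $\delta>0$. We consider all nontrivial local utility mechanisms, including nonlinear and agent-specific ones, in games with arbitrarily many actions, each a set of resources. If at most one agent is sure to be exact, no mechanism guarantees more at its *best* correlated equilibrium than the optimal linear mechanism guarantees at its *worst*.

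For set covering, we determine the optimal best-correlated-equilibrium guarantee for any known set of $m$ misinformed agents. It equals the optimal price of anarchy after all other agents are merged into one. As $\delta\downarrow0$ with $m<n$, it tends to $2/3,\ 7/11,\ 31/49$ for $m=1,2,3$. For concave welfare, the optimal guarantee for the best *coarse* correlated equilibrium is exactly $1/B$. Finally, when $n\ge2$ agents share an error level $\delta>0$, requiring pure equilibria to exist lowers the optimal covering guarantee to $1/(1+B)$.

## I. INTRODUCTION

A multi-agent system can be controlled by giving each agent a local utility and letting a learning rule find an equilibrium. The designer then has two tools. The utilities can be shaped so that every equilibrium is efficient, which is measured by the *price of anarchy*. Alternatively, the learning rule can be chosen to find a good equilibrium, which is measured by the *price of stability*. When all agents know the objective, the second tool is stronger. In set covering, the optimal price of anarchy is $1-1/e$ [2], whereas marginal contribution utilities have price of stability $1$, and log-linear learning selects the optimum [3], [4].

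Konda, Chandan and Marden [1] dropped the assumption that the agents agree on the objective. They let each agent misjudge each resource by a relative error $\delta$, and optimized the price of anarchy over utility rules that are linear in the estimates. Their covering guarantee $1-e^{-1/B}$ is well below the limit $1/B$ that the errors impose on even a single agent. This raises two questions:

- *Can equilibrium selection, or a richer class of utilities, close this gap?*
- *How many agents must be misinformed before selection stops helping?*

For Nash and correlated equilibria, we show that none of the gap can be closed by a local mechanism. Arbitrarily small errors can turn a worst-case equilibrium into the only outcome that survives iterated strict dominance. For set covering, we also give an exact answer to the second question. Each misinformed agent counts as a separate player, however small its error, and all exact agents together count as one.

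The table gives the optimal covering guarantees for a common error level, as the number of agents grows.

| Equilibrium | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Worst | $1-1/e$ | $1-e^{-1/B}$ ([1], Theorem 2 below) |
| Best Nash or correlated | $1$ | $1-e^{-1/B}$ (Theorem 2) |
| Best coarse correlated | $1$ | $1/B$ (Theorem 3) |
| Worst, if pure equilibria must exist | $1-1/e$ | $1/(1+B)$ (Theorem 5) |

The closest work on selection assumes exact knowledge. Ramaswamy, Paccagnan and Marden [4] characterize the trade-off between anarchy and stability in single-selection covering games. They show that the two prices coincide for the rule that optimizes the price of anarchy, and [5] studies this effect in congestion games. Under inconsistent knowledge, we find that they coincide for *every* nontrivial linear rule. Balcan, Blum and Mansour [6] show that small perturbations that change over time can drive best-response dynamics to poor states. Our errors are fixed, and they remove the good equilibria altogether. Meir and Parkes [7] bound the worst equilibrium of biased agents. Gopalakrishnan, Marden and Wierman [8] characterize the rules that guarantee pure equilibria under exact knowledge.

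Several ideas in the proofs have precedents. Cutting an outcome into many slices and unravelling them with small incentives is due to Abreu and Matsushima [9], and the resulting games resemble Basu's traveler's dilemma [10]. Weinstein and Yildiz [11] obtain unique rationalizable outcomes by perturbing higher-order beliefs. Our task is to generate the incentives from fixed valuation errors, at negligible cost in welfare, under a mechanism that we do not control. Our linear program follows [1], [12], with agent-specific variables as in [13]. Our worst-case instances extend the matching of resources used in [1], [2].

Section II gives the model. Section III treats general welfare functions, and Section IV treats set covering. The proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The indicator of a condition is $\mathbb 1[\cdot]$.

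## II. The Model

Fix agents $\mathcal N=[n]$ and a nondecreasing function $w$ with $w(0)=0<w(1)$. A game has a finite resource set $\mathcal R$, true values $y_r>0$, and nonempty action sets $\mathcal A_i\subseteq2^{\mathcal R}$. Let $S_r(a)$ be the set of agents that select $r$ in the allocation $a$. The welfare is
$$W(a)=\sum_{r\in\mathcal R}y_r\,w(|S_r(a)|).$$
We assume that its maximum $W^*$ is positive. The *efficiency* of a distribution over allocations is $\mathbb E[W]/W^*$. *Set covering* is the case $w(k)=1$ for all $k\ge1$.

Agent $i$ has an error level $\delta_i\in[0,1)$ and holds estimates with $|y_{i,r}-y_r|\le\delta_iy_r$. It is *exact* if $\delta_i=0$ and *misinformed* otherwise. Put
$$B_i=\frac{1+\delta_i}{1-\delta_i},\qquad \delta=\max_i\delta_i,\qquad B=\max_iB_i .$$
In [1], all error levels are equal.

A *local mechanism* $f$ specifies a real number $f_i(S;y)$ for all $i\in S\subseteq\mathcal N$ and $y>0$. It induces the utilities
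$$U_i(a)=\sum_{r\in a_i}f_i\big(S_r(a);y_{i,r}\big).$$
The mechanism may depend on $w$ and on the error levels. We assume throughout that it is *nontrivial*, meaning that no $f_i$ is identically zero. Without this assumption, zero utilities would make every allocation an equilibrium.

A mechanism is *linear* if $f_i(S;y)=y\,u_i(S)$, and *anonymous* if $f_i(S;y)$ depends only on $|S|$ and $y$. The rules optimized in [1] are both. The *marginal contribution* mechanism is linear with $u_i(S)=w(|S|)-w(|S|-1)$. It is strategically equivalent to having each agent maximize the welfare as it perceives it.

A distribution over allocations is a *coarse correlated equilibrium* (CCE) if no agent gains in expectation by switching to a fixed action. It is a *correlated equilibrium* (CE) if no agent gains by switching as a function of its own drawn action. A game is *dominance solvable* if repeatedly deleting an action that is strictly dominated by another action leaves a single allocation. That allocation is then a pure Nash equilibrium and the only CE. Best-response dynamics in which every agent keeps revising reach it from any start.

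We use four guarantees, each an infimum over all games with the given $n$, $w$ and error levels:

- $\mathrm{PoA}(f)$ is the efficiency of the worst CCE.
- $\mathrm{PoS}(f)$ is the efficiency of the best CE.
- $\mathrm{PoS}_{\rm cc}(f)$ is the efficiency of the best CCE.
- $\mathrm{Dom}(f)$ is the efficiency of the surviving allocation, over dominance solvable games only.

Clearly,
$$\mathrm{PoA}(f)\le\mathrm{PoS}(f)\le\mathrm{Dom}(f).\tag{1}$$
The guarantees for the best and worst Nash equilibria also lie between $\mathrm{PoA}(f)$ and $\mathrm{Dom}(f)$. This holds for mixed equilibria, and for pure ones over the games that have them.

## III. Characterization of PoS

We begin with a way for one agent to influence another without being influenced in return. For distinct agents $i,j$ and a set $C\subseteq\mathcal N\setminus\{i,j\}$, define
$$\Delta_{ij}^C(y)=f_i(C+i+j;y)-f_i(C+i;y).$$
We say that $j$ *steers* $i$ if $\Delta_{ij}^C$ is nonconstant for some $C$.

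**Lemma 1.** *Suppose that $j$ steers $i$ and $\delta_i>0$. There are $\kappa,\bar y>0$ such that, for every integer $\ell\ge0$, there is a gadget of $2^{\ell+3}$ resources of true value $\bar y$ with the following properties.*

1. *Agents $i$ and $j$ select resources according to labels $t,s\in\{0,\dots,\ell+1\}$, respectively. All other selections are fixed.*
2. *Agent $i$ receives a constant plus $2^\ell\kappa\,\mathbb 1[t=s]$.*
3. *Every other agent knows the true values and receives a constant.*

The ratio of the gadget's total value to its bonus does not depend on the number of labels. One gadget can therefore be used for many small steps.

**Example 1 (One misinformed agent).** Consider set covering with marginal contribution utilities. Agent 1 has error level $\delta>0$, and agent 2 knows the true values. For $k\in[T]$, resource $r_k$ has value $1$ and resource $r_k'$ has value $B$. Agent 1 estimates both at $1+\delta$.

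Each agent chooses a level in $\{0,\dots,T\}$. At level $t_1$, agent 1 selects $r_k$ for $k\le t_1$ and $r_k'$ for $k>t_1$. At level $t_2$, agent 2 selects $r_k$ for $k>t_2$. Moving from level $t$ to $t+1$ costs an agent at most $1+\delta$, and it is free if the other agent is above level $t$.

Add a gadget that pays agent 1 a bonus when $t_1=t_2+1$. With total value $8/\delta$, the construction in Lemma 1 gives a bonus of $2$ and contributes welfare $6/\delta$. Add private resources of negligible value that break ties toward higher levels.

Now level $0$ is dominated for agent 1, then for agent 2, then level $1$ is dominated for agent 1, and so on. Only $(T,T)$ survives. Up to the negligible values, its efficiency is at most
$$\frac{T+6/\delta}{(1+B)T+6/\delta}\ \xrightarrow[T\to\infty]{}\ \frac1{1+B}.$$
Thus one arbitrarily small error level takes the price of stability of this mechanism from $1$ to below $1/2$.

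The example needs $O(1/\delta)$ actions to lose a constant fraction of the welfare, and this order is necessary. Take a dominance solvable marginal contribution game with $q$ actions in total, and start at an optimum. Whenever an agent's current action is deleted, move it to the action that dominates it. Its true marginal contribution falls by at most a factor $B$, and hence so does $W$. The surviving allocation therefore has efficiency at least $B^{-q}$.

To generalize the example, define a *template* to be a game in which each agent has two designated actions $a_i^0,a_i^1$, possibly equal, with $W(a^0)>0$. Its *ratio* is $W(a^1)/W(a^0)$. For $v\ge1$, multiply all values and estimates by $v$. Let $g_i^v(b)$ be the resulting gain of agent $i$ from switching from $a_i^0$ to $a_i^1$ when each $j\ne i$ plays $a_j^{b_j}$. The template is *stable* if $g_i^v(1,\dots,1)\ge0$ for all $i$ and all $v\ge1$.

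**Proposition 1.** *Let $f$ be any local mechanism. Suppose that a stable template has ratio $\rho$, and that at most one exact agent has $a_i^0\neq a_i^1$. Then $\mathrm{Dom}(f)\le\rho$.*

**Theorem 1.** *If at most one agent is exact, then every linear mechanism satisfies*
$$\mathrm{PoA}(f)=\mathrm{PoS}(f)=\mathrm{Dom}(f).$$

In particular, for $\delta>0$, the price of anarchy of any rule considered in [1] is also its price of stability.

We next optimize over all mechanisms. A *type* is a triple $(A,X,O)$ of disjoint subsets of $\mathcal N$, not all empty. We write $S=A\cup X$. Let $\mu^*(\mathcal N)$ be the minimum of $\mu$, over real numbers $\mu$ and $u_i(S)$, subject to
$$w(|X\cup O|)-\mu\,w(|S|)+\sum_{i\in A}B_iu_i(S)-\sum_{j\in O}u_j(S+j)\le0\quad\text{for every type}.\tag{2}$$
With equal error levels, averaging over permutations of the agents gives an anonymous optimal solution. The program then reduces to that of [1, Corollary 1], without the normalization $u(1)=1$.

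**Theorem 2.** *If at most one agent is exact, then over all local mechanisms,*
$$\max_f\mathrm{PoA}(f)=\max_f\mathrm{PoS}(f)=\max_f\mathrm{Dom}(f)=\frac1{\mu^*(\mathcal N)}.$$
*A linear mechanism attains all three maxima. It can be taken to be anonymous if the error levels are equal.*

Worst-case bounds typically extend from Nash equilibria all the way to CCE [14]. Our bound on the best equilibrium stops at CE.

**Theorem 3.** *If $w$ is concave, then for any error levels,*
$$\max_f\mathrm{PoS}_{\rm cc}(f)=\frac1B,$$
*and the marginal contribution mechanism attains the maximum.*

A coordinator can therefore recover everything that the errors allow, provided that the agents commit to its recommendations before they see them.

## IV. Set Covering Results

For set covering we can remove the restriction on the number of exact agents. Let $\mathcal M$ be the set of misinformed agents. If some agent is exact, let $\mathcal N'=\mathcal M+0$, where $0$ is a single exact agent that replaces all the exact agents. Otherwise, let $\mathcal N'=\mathcal N$.

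**Theorem 4.** *In set covering games with any error levels,*
$$\max_f\mathrm{PoS}(f)=\frac1{\mu^*(\mathcal N')}.$$
*The upper bound holds already on dominance solvable games. It is attained by a linear mechanism that depends on $\mathcal M$ and the error levels.*

To make this explicit, define for $k\ge2$
$$\gamma_k(B)=1-\left(\frac1{B^k(k-1)(k-1)!}+\sum_{j=0}^{k-1}\frac1{B^jj!}\right)^{-1}.$$
This expression appears in [1], and $\gamma_k(1)$ is Gairing's bound [2].

**Corollary 1.** *The following hold in set covering games.*

1. *If all agents have error level $\delta>0$ and $n\ge B+1$, then $\max_f\mathrm{PoS}(f)=\gamma_n(B)$. This tends to $1-e^{-1/B}$ as $n\to\infty$.*
2. *If exactly $m$ agents are misinformed and $1\le m<n$, then*
$$\frac{\gamma_{m+1}(1)}B\le\max_f\mathrm{PoS}(f)\le\gamma_{m+1}(1).$$

The first three values of $\gamma_{m+1}(1)$ are $2/3$, $7/11$ and $31/49\approx0.6327$, while $1-1/e\approx0.6321$. So three misinformed agents with arbitrarily small errors remove almost all the benefit of selection, however many exact agents there are.

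The analysis in [1] assumes that pure equilibria exist, and notes that its bounds extend to CCE. The last result gives the cost of enforcing existence. We say that $f$ *guarantees equilibria* if every game has a pure Nash equilibrium under $f$.

**Theorem 5.** *Consider set covering with $n\ge2$ agents and a common error level $\delta>0$. Among the mechanisms that guarantee equilibria, the maximum of each of $\mathrm{PoA}$, $\mathrm{PoS}$ and $\mathrm{PoS}_{\rm cc}$ is $1/(1+B)$. Among the anonymous ones, each maximum is $1/(nB)$.*

The first value is attained by crediting each resource to its lowest-indexed user. Such priority rules also appear in [15].

## V. Conclusion

In the model of [1], the optimal price of anarchy cannot be improved by any nontrivial local mechanism, even with free choice among correlated equilibria. For set covering, selection helps exactly as much as merging the exact agents would. For concave welfare, commitment in the sense of a CCE raises the guarantee to $1/B$.

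Our constructions use actions with many resources, and they do not cover single-selection games. Nor do they cover mechanisms that are randomized or that inspect the action sets. Theorems 3 and 4 establish that good equilibria exist, but give no efficient way to find them. With several exact agents, we do not know whether the value in Theorem 4 can be attained by Nash equilibria.

## Appendix

### Proof of Lemma 1

Choose $C$ for which $\Delta=\Delta_{ij}^C$ is nonconstant. Since $B_i>1$, any two positive numbers are joined by a finite chain in which consecutive ratios lie in $[1/B_i,B_i]$. Hence there are $\eta_0,\eta_1>0$ with ratio in this interval and
$$\kappa:=\Delta(\eta_1)-\Delta(\eta_0)>0 .$$
Put $\bar y=(\eta_0+\eta_1)/2$. Then $|\eta_\beta-\bar y|\le\delta_i\bar y$ for $\beta=0,1$.

The resources are the pairs $(z,\beta)$, where $z\in\{0,1\}^{\{0,\dots,\ell+1\}}$ and $\beta\in\{0,1\}$. All have true value $\bar y$. Agent $i$ estimates $(z,\beta)$ at $\eta_\beta$, and all other estimates are exact. The selections are as follows:

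- Agent $i$ with label $t$ selects $(z,\beta)$ if and only if $z_t=1$.
- Agent $j$ with label $s$ selects $(z,\beta)$ if and only if $z_s=\beta$.
- The agents in $C$ select every resource, and the remaining agents select none.

For each $z$, agent $j$ selects exactly one of $(z,0)$ and $(z,1)$. Agent $i$ selects both for half of the vectors $z$, and neither for the other half. The number of resources with any given user set is therefore independent of $(t,s)$. Every agent other than $i$ values all the resources equally, so it receives a constant.

For each of the $2^{\ell+1}$ vectors with $z_t=1$, agent $i$ receives
$$f_i(C+i;\eta_0)+f_i(C+i;\eta_1)+\Delta(\eta_{z_s}).$$
Half of these vectors have $z_s=1$ if $s\ne t$, and all of them do if $s=t$. The difference in payoff is $2^\ell\kappa$. ∎

### A tie-breaking lemma

**Lemma 2.** *Consider a template of ratio $\rho$ and sets $F_i\subseteq\{0,1\}^{\mathcal N-i}$. Suppose that for some $\Lambda\ge0$ we have $g_i^v(b)\ge-\Lambda$ for all $i$, $v\ge1$ and $b\in F_i$. Then for every $\epsilon>0$ there is a template of ratio at most $\rho+\epsilon$ in which $a_i^0\neq a_i^1$ for all $i$, and $g_i^1(b)>0$ for all $b\in F_i$.*

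*Proof.* Scale the template by $v$. For each $i$, choose $S_i\ni i$ and $\zeta_i>0$ with $f_i(S_i;\zeta_i)\ne0$. Add more than $\Lambda/|f_i(S_i;\zeta_i)|$ new resources of value $\zeta_i$, known exactly to all agents. Put them in both actions of each agent in $S_i-i$. Put them in $a_i^1$ if $f_i(S_i;\zeta_i)>0$, and in $a_i^0$ otherwise.

These resources raise the gain of agent $i$ by more than $\Lambda$ and leave all other gains unchanged. Their total value does not depend on $v$, so the ratio tends to $\rho$ as $v\to\infty$. ∎

If every $F_i$ contains all profiles, then each $a_i^1$ is strictly dominant in the resulting two-action game. In that case $a^1$ is the only CCE, and all four guarantees are at most $\rho$.

### Proof of Proposition 1

Relabel the agents so that the exact agent with $a_i^0\ne a_i^1$, if there is one, is agent $n$. Define
$$D_i=\{j>i: j\text{ steers }i\}\ \text{ if }a_i^0\ne a_i^1,\qquad D_i=\varnothing\ \text{ otherwise.}$$
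If $D_i\ne\varnothing$, then $\delta_i>0$. Let $F_i$ consist of the profiles $b$ with $b_j=1$ for all $j<i$ and all $j\in D_i$.

*Step 1: strict preferences.* When $j$ does not steer $i$, every $\Delta_{ij}^C$ is a constant. Let $c\ge0$ bound the absolute values of these finitely many constants.

If $a_i^0=a_i^1$, then $g_i^v=0$. Otherwise, a profile $b\in F_i$ differs from $(1,\dots,1)$ only at agents that do not steer $i$. Changing the action of one such agent changes $g_i^v$ by at most $2c|\mathcal R|$. By stability,
$$g_i^v(b)\ge-2nc|\mathcal R|\qquad\text{for all }v\ge1,\ b\in F_i.$$

Fix $\epsilon>0$. Lemma 2 gives a template $H$ of ratio at most $\rho+\epsilon$ whose gains $g_i^H$ are positive on $F_i$. Let $\Gamma=\max_{i,b}|g_i^H(b)|$. For $j\in D_i$, let $\kappa_{ij}$ and $\bar y_{ij}$ be the constants from Lemma 1. Choose a positive integer $K$ with $K\kappa_{ij}>\Gamma$ for all these pairs.

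*Step 2: the game.* Fix $T\ge1$. For each $k\in[T]$, let *slice* $k$ consist of $2^T$ disjoint copies of the resources of $H$. For each $i$ and each $j\in D_i$, add $K$ copies of the gadget in which $j$ steers $i$, with $\ell=T$.

Agent $i$ has one action for each level $t_i\in\{0,\dots,T\}$. It plays $a_i^1$ in the slices $k\le t_i$ and $a_i^0$ in the slices $k>t_i$. In the gadgets for the pair $(i,j)$, agent $i$ uses the label $t_i$, agent $j$ uses the label $t_j+1$, and the other agents make their fixed selections.

Raising the level of agent $i$ from $t$ to $t+1$ changes its utility by
$$2^T\Big(g_i^H(b)+K\sum_{j\in D_i}\kappa_{ij}\big(\mathbb 1[t_j=t]-\mathbb 1[t_j=t-1]\big)\Big),\tag{3}$$
where $b_j=\mathbb 1[t_j\ge t+1]$.

*Step 3: elimination.* For $t=0,\dots,T-1$, delete level $t$ of agents $1,\dots,n$ in this order. When level $t$ of agent $i$ is considered, every surviving profile has $t_j\ge t+1$ for $j<i$ and $t_j\ge t$ for $j>i$. The negative indicators in (3) therefore vanish.

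If some $j\in D_i$ has $t_j=t$, then (3) is at least $2^T(K\kappa_{ij}-\Gamma)>0$. Otherwise $b\in F_i$, and (3) equals $2^Tg_i^H(b)>0$. So level $t+1$ strictly dominates level $t$, and only $(T,\dots,T)$ survives.

*Step 4: efficiency.* The gadgets contribute welfare at most $2^Tc'$, where
$$c'=8Kw(n)\sum_i\sum_{j\in D_i}\bar y_{ij}$$
does not depend on $T$. Comparing $(T,\dots,T)$ with $(0,\dots,0)$ gives
$$\mathrm{Dom}(f)\le\frac{T\,W_H(a^1)+c'}{T\,W_H(a^0)}.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

### Proof of Theorem 1

Take any game, a CCE $\sigma$, and an optimal allocation $a^{\rm opt}$. For each allocation $a$ in the support of $\sigma$, make a copy of $\mathcal R$ with all values and estimates multiplied by $\sigma(a)$. In that copy, let $a_i^1$ select $a_i$ and let $a_i^0$ select $a_i^{\rm opt}$.

The ratio of this template is the efficiency of $\sigma$. By linearity,
$$g_i^v(1,\dots,1)=v\,\mathbb E_\sigma\big[U_i(a)-U_i(a_i^{\rm opt},a_{-i})\big]\ge0,$$
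so the template is stable. Proposition 1 gives $\mathrm{Dom}(f)\le\mathrm{PoA}(f)$, and (1) completes the proof. ∎

### Proof of Theorem 2

Parts (a) and (b) below hold for any error levels.

Program (2) is feasible, with $u\equiv w(n)$ and $\mu$ large. The type $(\varnothing,\{i\},\varnothing)$ forces $\mu\ge1$, and the type $(\varnothing,\varnothing,\{i\})$ forces $u_i(\{i\})\ge w(1)>0$. So the minimum exists, and every feasible $u$ defines a nontrivial mechanism.

Replacing $u$ by its positive part preserves feasibility. To check the constraint of a given type, move each $i\in A$ with $u_i(S)<0$ into $X$. Then apply the constraint of the new type and use that $w$ is nondecreasing.

**(a) If $(u,\mu)$ is feasible and $u\ge0$, then the mechanism $y\,u_i(S)$ has $\mathrm{PoA}\ge1/\mu$.**

Fix an allocation $a$ and an optimum $a^{\rm opt}$. Let $A_r$, $X_r$ and $O_r$ be the sets of agents that select $r$ only in $a$, in both, and only in $a^{\rm opt}$, respectively. Put $S_r=A_r\cup X_r$. The bounds on the estimates and (2) give
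$$\sum_i\frac{U_i(a)-U_i(a_i^{\rm opt},a_{-i})}{1-\delta_i}
\le\sum_ry_r\Big(\sum_{i\in A_r}B_iu_i(S_r)-\sum_{j\in O_r}u_j(S_r+j)\Big)
\le\mu W(a)-W^*.$$
The left side has nonnegative expectation under any CCE, which proves (a).

**(b) There are templates that are stable under every local mechanism and whose ratios tend to $1/\mu^*(\mathcal N)$.**

Duality gives weights $\theta\ge0$ on the types with
$$\sum\theta\,w(|A\cup X|)=1,\qquad\sum\theta\,w(|X\cup O|)=\mu^*(\mathcal N),$$
and such that, for all $i\in S\subseteq\mathcal N$,
$$B_i\sum_{\substack{i\in A\\A\cup X=S}}\theta(A,X,O)=\sum_{\substack{i\in O\\A\cup X=S-i}}\theta(A,X,O).$$
Put $B_S=\prod_{i\in S}B_i$ and $\nu(A,X,O)=B_{A\cup X}\,\theta(A,X,O)$. Then
$$\sum_{\substack{i\in A\\A\cup X=S}}\nu(A,X,O)=\sum_{\substack{i\in O\\A\cup X=S-i}}\nu(A,X,O).\tag{4}$$

The equations (4) have integer coefficients, so rational points are dense in their cone of nonnegative solutions. After scaling, we can choose nonnegative integer solutions $\nu$ for which
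$$\frac{\sum\nu\,w(|A\cup X|)/B_{A\cup X}}{\sum\nu\,w(|X\cup O|)/B_{A\cup X}}\tag{5}$$
is arbitrarily close to $1/\mu^*(\mathcal N)$.

Create $\nu(A,X,O)$ resources of each type, with true value $1/B_{A\cup X}$. Such a resource belongs to $a_i^1$ when $i\in A\cup X$, and to $a_i^0$ when $i\in X\cup O$. Agent $i$ overvalues it by the factor $1+\delta_i$ if $i\in A$, and undervalues it by the factor $1-\delta_i$ if $i\in O$. All other estimates are exact. The ratio of this template is (5).

Suppose that agent $i$ deviates from $a^1$ to $a_i^0$. By (4), for every $S\ni i$, it leaves as many resources with user set $S$ as it joins with resulting user set $S$. Its estimates of these resources agree, because
$$\frac{1+\delta_i}{B_S}=\frac{1-\delta_i}{B_{S-i}}.$$
Hence $g_i^v(1,\dots,1)=0$ for every $v$ and every mechanism, which proves (b).

If at most one agent is exact, then (b) and Proposition 1 give $\mathrm{Dom}(f)\le1/\mu^*(\mathcal N)$ for every $f$. Part (a) and (1) give the equalities. With equal error levels, apply (a) to a nonnegative optimal solution averaged over permutations of the agents. ∎

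### Proof of Theorem 3

*Upper bound.* Take an agent $i$ with $B_i=B$. Let $a_i^1$ be one resource of value $1$, and let $a_i^0$ be one resource of value $B$. Agent $i$ estimates both at $1+\delta$. All other actions are empty. Every gain is zero, so the remark after Lemma 2 gives $\mathrm{PoS}_{\rm cc}(f)\le1/B$.

*Lower bound.* Fix a game with marginal contribution utilities. Let $\tau$ be the largest expected welfare of a CCE. As in the existence proof of [16], we use linear programming duality. It provides numbers $\lambda_i\ge0$ and mixed actions $\sigma_i$ such that
$$W(a)-\tau\le\sum_i\lambda_i\big(U_i(\sigma_i,a_{-i})-U_i(a)\big)\quad\text{for all }a.\tag{6}$$

At time $t\ge0$, let each agent independently play $a_i^{\rm opt}$ with probability $e^{-\lambda_it}$, and otherwise draw from $\sigma_i$. Let $V(t)$ be the expected welfare. Let $p_{i,r}(t)$ be the probability that $i$ selects $r$, and let $q_{i,r}$ be this probability under $\sigma_i$. Then $\dot p_{i,r}=\lambda_i(q_{i,r}-p_{i,r})$.

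Let $d_{i,r}(t)=\mathbb E[w(Z+1)-w(Z)]\ge0$, where $Z$ counts the users of $r$ other than $i$. Averaging (6) and differentiating $V$ give, respectively,
$$V-\tau\le\sum_{i,r}y_{i,r}\,\dot p_{i,r}\,d_{i,r},\qquad\dot V=\sum_{i,r}y_r\,\dot p_{i,r}\,d_{i,r}.$$

We have $\dot p_{i,r}\le0$ when $r\in a_i^{\rm opt}$, and $\dot p_{i,r}\ge0$ otherwise. Define the cumulative gain $P$ and loss $L$ by $P(0)=L(0)=0$ and
$$\dot P=\sum_i\sum_{r\notin a_i^{\rm opt}}y_r\,\dot p_{i,r}\,d_{i,r},\qquad
\dot L=-\sum_i\sum_{r\in a_i^{\rm opt}}y_r\,\dot p_{i,r}\,d_{i,r}.$$
Then
$$V=W^*+P-L,\qquad V-\tau\le(1+\delta)\dot P-(1-\delta)\dot L .$$

We claim that $L\le W^*$. Let $V_0(t)$ be the expected welfare when each resource $r$ counts only those of its current users that belong to $S_r(a^{\rm opt})$. By concavity, discarding the other users can only increase each $d_{i,r}$. Thus $\dot L\le-\dot V_0$, and so $L(t)\le V_0(0)-V_0(t)\le W^*$.

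Put $I(t)=\int_0^t(V-\tau)$. Then
$$I\le(1+\delta)P-(1-\delta)L=(1+\delta)(V-W^*)+2\delta L\le(1+\delta)\Big(V-\frac{W^*}B\Big).$$
In particular, $I$ is bounded above. The same inequality gives
$$\dot I\ge\frac I{1+\delta}+\Big(\frac{W^*}B-\tau\Big),\qquad I(0)=0.$$
If $\tau<W^*/B$, this forces $I(t)\to\infty$, a contradiction. Hence $\tau\ge W^*/B$. ∎

### Proof of Theorem 4

If no agent is exact, this is Theorem 2. Assume that the set $\mathcal E$ of exact agents is nonempty.

*Upper bound.* Apply part (b) of the proof of Theorem 2 to $\mathcal N'$. Let one agent of $\mathcal E$ take the role of agent $0$, and give the rest of $\mathcal E$ empty actions. These templates are stable under every mechanism on $\mathcal N$, and at most one exact agent has two different actions. Proposition 1 gives $\mathrm{Dom}(f)\le1/\mu^*(\mathcal N')$.

*Lower bound.* Let $u\ge0$ be an optimal solution of (2) for $\mathcal N'$. For $S\subseteq\mathcal N$, let $\pi(S)$ be $S\cap\mathcal M$, with $0$ added if $S$ meets $\mathcal E$. Define
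$$f_i(S;y)=\begin{cases}y\,u_i(\pi(S)),&i\in\mathcal M,\\[2pt] y\,u_0(\pi(S))\,\mathbb 1[S\cap\mathcal E=\{i\}],&i\in\mathcal E.\end{cases}$$

Given a game, form a merged game on $\mathcal N'$ with the rule $u$. In it, agent $0$ chooses a joint action $a_{\mathcal E}$ and selects $\bigcup_{i\in\mathcal E}a_i$. The covering welfare and the utilities of the agents in $\mathcal M$ are unchanged. For $i\in\mathcal E$,
$$U_0(a)-U_i(a)=\sum_{r\in\bigcup_{j\in\mathcal E-i}a_j}y_r\,u_0\big((S_r(a)\cap\mathcal M)+0\big),\tag{7}$$
which does not depend on $a_i$.

Take a mixed Nash equilibrium of the merged game. By part (a), its efficiency is at least $1/\mu^*(\mathcal N')$. We show that it is a CE of the original game.

The action drawn for an agent in $\mathcal M$ is independent of the other actions and is a best response to their distribution. Every joint action $a_{\mathcal E}$ in the support maximizes the expectation of $U_0$ against the agents in $\mathcal M$. By (7), no $i\in\mathcal E$ gains by changing $a_i$, even when it is told all of $a_{\mathcal E}$. It therefore cannot gain when it is told only $a_i$. ∎

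### Proof of Corollary 1

We first solve (2) for $k\ge B+1$ agents with a common parameter $B\ge1$, following [1], [2]. We may take $u$ anonymous and nonnegative. With $c=\mu-1$, the constraints reduce to $u(1)\ge1$ and
$$Bj\,u(j)-u(j+1)\le c\quad(1\le j<k),\tag{8}$$
$$B(j-1)u(j)\le c,\qquad Bj\,u(j)\le c+1\quad(1\le j\le k).\tag{9}$$

Divide (8) by $B^jj!$ and sum over $j$. Using $u(1)\ge1$ and $B(k-1)u(k)\le c$, we obtain
$$1\le c\left(\sum_{j=1}^{k-1}\frac1{B^jj!}+\frac1{B^k(k-1)(k-1)!}\right).$$
Conversely, choose $c$ to give equality here, and note that $c\le B$. Set
$$u(k)=\frac c{B(k-1)},\qquad u(j)=\frac{c+u(j+1)}{Bj}\quad(j<k).$$
Then (8) holds with equality and $u(1)=1$. Backward induction shows that $u$ is nonincreasing. For $j<k$, (9) follows from $Bj\,u(j)=c+u(j+1)$ and $u(j+1)\le u(j)\le1$. For $j=k$, it follows from $c\le B\le k-1$. Thus $1/\mu^*=\gamma_k(B)$, and Theorem 2 gives the first claim.

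For the second claim, let $\mu_0=1/\gamma_{m+1}(1)$ be the value of (2) for $m+1$ exact agents. Lowering every $B_i$ to $1$ preserves feasibility of a nonnegative solution, so $\mu^*(\mathcal N')\ge\mu_0$.

Now let $(u,\mu_0)$ be a nonnegative solution for exact agents. The constraints with $O=\varnothing$ give $\sum_{i\in A}u_i(S)\le\mu_0w(|S|)$. Restoring the factors $B_i$ therefore increases the left side of (2) by at most $(B-1)\mu_0w(|S|)$. So $(u,B\mu_0)$ is feasible, and $\mu^*(\mathcal N')\le B\mu_0$. Theorem 4 completes the proof. ∎

### Proof of Theorem 5

Suppose that two agents steer each other. Give each of them two actions, and use one gadget from Lemma 1 in each direction with $\ell=0$. In the second gadget, reverse the labels of one agent. Every other agent has a single action. One of the two agents now strictly prefers to match the other, and the other strictly prefers to mismatch. This game has no pure equilibrium. So if $f$ guarantees equilibria, no two agents steer each other.

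*General mechanisms.* After relabeling, agent 2 does not steer agent 1. Take resources $r$ and $r'$ of values $1$ and $B$, both estimated by agent 1 at $1+\delta$. Let
$$a_1^1=\{r\},\qquad a_1^0=\{r'\},\qquad a_2^0=a_2^1=\{r\},$$
with all other actions empty. The gain of agent 1 is the constant $\Delta_{12}^\varnothing$, and all other gains are zero. The ratio is $1/(1+B)$, so the remark after Lemma 2 gives the upper bound.

For attainment, take $u_i(S)=\mathbb 1[i=\min S]$. Each utility depends only on the agent's own action and those of its predecessors. Best responses in index order therefore give a pure equilibrium. The pair $(u,1+B)$ satisfies (2): the left side is at most $1-(1+B)+B=0$ if $S\ne\varnothing$, and equals $1-|O|\le0$ otherwise. Part (a) gives $\mathrm{PoA}\ge1/(1+B)$.

*Anonymous mechanisms.* If one agent steers another, then by anonymity every agent steers every other. Hence no agent steers another, and $f_i(S;y)-f_i(\{i\};y)$ is bounded uniformly in $S$ and $y$.

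Let every $a_i^1$ be the same single resource of value $1$, and let $a_i^0$ be a private resource of value $B$. Each agent estimates both of its resources at $1+\delta$. All gains are bounded below uniformly in $v$, and the ratio is $1/(nB)$. The remark after Lemma 2 gives the upper bound.

For attainment, take $u\equiv1$. Each utility depends only on the agent's own action, so a pure equilibrium exists. The pair $(u,nB)$ satisfies (2): for $S\ne\varnothing$ we have $\mathbb 1[X\cup O\ne\varnothing]+B|A|\le nB$, and the case $S=\varnothing$ is as above. Part (a) gives $\mathrm{PoA}\ge1/(nB)$. ∎
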